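# A dispatching strategy for shared automated electric vehicles with waiting-time guarantees linear in network and fleet size

Claude

*Autonomous unpublished manuscript*

## Abstract

An operator of shared automated electric vehicles (SAEVs) can reduce empty driving and charging by letting customers wait. Li, Pantelidis, Chow and Jabari bound this tradeoff for a drift-plus-penalty policy. Their constant is at least quadratic in the number of customer classes, and it diverges when any one class becomes rare. We remove this dependence and determine how the worst-case tradeoff scales with the network.

We consider $N$ vehicles on $n$ location–charge states, with Poisson demand of total rate $\Lambda$, deterministic dispatch and ride times of at most $D$, and uncapacitated chargers. Let $\delta\le D$ be the permitted excess dispatch time per trip, and let $\gamma$ be the smaller of $\delta$ and the fleet's spare time per trip. Whenever the spare time is positive, our policy (i) needs no prior knowledge of the arrival rates, (ii) comes within $\delta$ of the least cost of any stable policy, and (iii) keeps the long-run mean of the longest current wait at $O\big((n+N)(D/\gamma)(1/\Lambda+D/N)\big)$. For $N\le n$ and small $\gamma/D$ this is optimal in the worst case, even among policies that know the future. On state spaces of dimension $p>1$, the term $nD/\gamma$ can be replaced by $O((D/\gamma)^p)$, however many zones there are. This order is optimal on fine grids with a fixed fleet. For every symmetric network with a small enough fleet and small $\gamma/D$, our upper and lower bounds for the worst demand agree up to a polylogarithmic factor and a constant rescaling of $\gamma$.

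## 1. Introduction

An automated fleet spends part of its time driving empty and recharging. Some of this time is unavoidable, because trips do not on average end where new trips begin. The rest is caused by random fluctuations in demand, and it can be reduced by waiting for trips that fit together. The question is how long customers must wait in a network with many zones and very uneven demand.

Li et al. (2021) apply the minimum drift plus penalty (MDPP) method of Neely (2010) to this problem. Their Theorem 1 bounds the excess dispatch cost per time step by $K/V$, where $V$ is a penalty parameter. It bounds the sum of the head-of-line waiting times by
$$
\frac{K+(\overline C^{\,\mathsf{S\text{-}only}}-C^{\min})V}{\epsilon^*},\qquad\text{where}\quad K=\frac12\sum_c\Big(\lambda_c^2+\lambda_c+\frac2{\lambda_c}+1\Big).\tag{1}
$$
Here $\lambda_c$ is the arrival rate of class $c$, $\epsilon^*$ is a capacity margin, and $\overline C^{\,\mathsf{S\text{-}only}}$ and $C^{\min}$ are benchmark costs. The constant $K$ is at least the squared number of classes divided by $\Lambda$, and it diverges as any one rate tends to zero. Certifying an excess of $\delta$ per trip requires $V\ge K/(\Lambda\delta)$, so (1) multiplies $K$ by both $1/\delta$ and $1/\epsilon^*$. The proof also treats the vehicle-to-customer costs as exogenous, although they depend on earlier dispatch decisions.

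Later work models vehicle movements explicitly. Kang and Levin (2021), Levin (2022) and Robbennolt and Levin (2023) give maximum-stability dispatch policies. In general queueing control, Neely (2007) and Huang and Neely (2011) obtain logarithmic or polylogarithmic delay in $V$ under nondegeneracy conditions, with constants that depend on the instance. Vineeth and Mukherji (2013) classify the tradeoff for a single queue.

The role of geometry has been studied in dynamic vehicle routing since Bertsimas and van Ryzin (1991). For pickup and delivery, Pavone et al. (2010) bound delays in three dimensions when origins and destinations have the same distribution. Treleaven et al. (2013) find the stability condition for different distributions, using tours built from bipartite matchings. In the plane, matching each batch separately loses a logarithmic factor (Ajtai et al., 1984). Kanoria (2021) avoids this loss in dynamic matching with a pool of uniformly distributed supply, and Kanoria (2026) settles that model on the line. In that model new supply appears independently of the matches made. In a fleet, serving a customer also decides where a vehicle reappears.

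We propose a *balanced deferral* policy. Its waiting bound depends on demand only through the total rate and the spare capacity. The bound involves the larger of $1/\delta$ and the inverse spare capacity, rather than their product, and it needs no nondegeneracy condition. Vehicle positions and charge levels are determined by the policy's own decisions. Lower bounds show that the dependence on the network is best possible in the worst case when the fleet is not too large.

The result concerns a new policy and is not a sharper analysis of MDPP. It assumes constant arrival rates and deterministic travel times, and it counts all charging time as dispatch cost. The policy solves several linear programs per batch, so it requires more computation than MDPP.

Sec. 2 presents the model and the policy. Sec. 3 states and proves the upper and lower bounds, and Sec. 4 compares them on three families of networks. Sec. 5 concludes.

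## 2. Methodology

### 2.1 Network construction

A vehicle *state* is a zone together with a charge level. Let $\mathcal S$ be the set of states and $n=|\mathcal S|$. An *empty move* from $x$ to $y$ takes time $C(x,y)\in[0,D]$, including any charging. We assume $C(x,x)=0$ and the triangle inequality, but not symmetry. Idle vehicles keep their states.

Put $d(x,y)=\max\{C(x,y),C(y,x)\}$. The packing number $\mathcal P(r)$ is the largest number of states whose pairwise distances all exceed $r$. We also write
$$G(z)=\sup_{z\le r\le D}r\,\mathcal P(r).$$

There are finitely many customer classes. Class $c$ has a nonempty set $\mathcal A_c\subseteq\mathcal S^2$ of feasible *rides*. The ride $(x,y)$ carries one customer, takes time $\tau_c\in(0,D]$, and moves the vehicle from the *tail* $x$ to the *head* $y$. For example, $\mathcal A_c$ may contain one ride for each starting charge that suffices for the trip.

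For a signed measure $\nu$ on arcs, write $\nu(g)=\sum_e\nu(e)g(e)$. For $f:\mathcal S\to\mathbb R$, put $\nabla f(x,y)=f(x)-f(y)$. Let $\mathcal F$ be the set of functions that are 1-Lipschitz for $d$, and define the seminorm
$$\|\nu\|_*=\max_{f\in\mathcal F}\nu(\nabla f)\le D\sum_e|\nu(e)|.$$
For $\nu\ge0$, let $W(\nu)$ be the least cost, under $C$, of transporting the heads of $\nu$ to its tails. By minimum-cost flow duality, $W(\nu)$ is the maximum of $\nu(\nabla f)$ over all $f$ with $f(x)-f(y)\le C(y,x)$. These functions lie in $\mathcal F$, so
$$|W(\nu)-W(\nu')|\le\|\nu-\nu'\|_*.\tag{2}$$
For a compact convex set $\mathcal K$ of signed measures, the minimax theorem gives
$$\min_{\mu\in\mathcal K}\|\nu-\mu\|_*=\max_{f\in\mathcal F}\Big[\nu(\nabla f)-\max_{\mu\in\mathcal K}\mu(\nabla f)\Big].\tag{3}$$

### 2.2 Queuing dynamics

The system starts with $N$ idle vehicles and no customers. The classes arrive as independent Poisson processes with rates $\lambda=(\lambda_c)$ and total rate $\Lambda>0$. Customers wait until they are picked up. We write:

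- $A(t)$ for the number of arrivals by time $t$;
- $Q(t)$ for the number of waiting customers;
- $H(t)$ for the longest elapsed wait among them, or $0$ if there are none;
- $\Gamma(t)$ for the total vehicle time spent on empty moves during $[0,t]$.

The performance measures are
$$\overline C=\limsup_{T\to\infty}\frac{\mathbb E\Gamma(T)}{\Lambda T},\qquad \overline H=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb EH(t)\,dt.$$
Let $\bar\tau=\sum_c\lambda_c\tau_c/\Lambda$. The benchmark cost per trip, the spare time per trip and the time scale are
$$C^*=\min_{(P_c)}W\Big(\sum_c\frac{\lambda_c}{\Lambda}P_c\Big),\qquad s=\frac N\Lambda-\bar\tau-C^*,\qquad\theta=\frac1\Lambda+\frac DN,\tag{4}$$
where $P_c$ ranges over probability distributions on $\mathcal A_c$. Both $\bar\tau$ and, by (2), $C^*$ are $D$-Lipschitz in $\lambda/\Lambda$ for the $\ell_1$ norm.

### 2.3 Balanced deferral framework

The policy groups arrivals into batches and holds part of each batch for one round. It chooses that part so that a random imbalance passes from batch to batch until later fluctuations cancel it. The imbalance may be carried for many rounds, but no customer is held twice.

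There are three variants. Variants (a) and (c) apply to every network. Variant (b) assumes that, for some $\alpha\ge1$ and $p>1$,
$$\mathcal P(r)\le\alpha(D/r)^p\qquad(0<r\le D).\tag{5}$$
The symbol $\lesssim$ hides absolute constants, which in variant (b) may depend on $p$.

**Plans.** Fix $\delta\in(0,D]$. A *plan* is built from an estimate $\hat\lambda\ne0$ with $\hat s>0$, where hats denote quantities computed from $\hat\lambda$. Let $J$ be the least integer with
$$12K_12^{-J}D\le\min\{\delta,\hat s\}.\tag{6}$$
The constant $K_1\ge1$ comes from Lemma 3 and does not depend on $J$. Put $r_j=2^{-j}D$ and $\varepsilon=r_J$.

Choose sets $\mathcal S_0\subseteq\dots\subseteq\mathcal S_J\subseteq\mathcal S$, where $\mathcal S_j$ is maximal with pairwise distances exceeding $r_j$. Then $n_j=|\mathcal S_j|\le\mathcal P(r_j)$ and $n_0=1$. Give each node $(j,v)$, with $j\ge1$ and $v\in\mathcal S_j$, a parent on level $j-1$ within distance $r_{j-1}$. This defines a tree. For $x\in\mathcal S_J$, let $\pi_jx$ be its ancestor on level $j$. Put
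$$L_i=\sum_{j=0}^ir_jn_j.$$

Each customer independently receives a ride drawn from $\hat P_c$, where $(\hat P_c)$ attains the minimum in (4) for $\hat\lambda$. For planning, we round both endpoints of the ride to nearest points of $\mathcal S_J$, which moves each by at most $\varepsilon$. Let $P$ be the law of this rounded arc under $\hat\lambda$.

View each arc with $P(e)>0$ as an undirected resistor of conductance $P(e)$, and let $\rho(e)$ be the effective resistance between its endpoints. The batch size $M$ and the weights $a_m(e)$, $0\le m<J$, are as follows.

| Variant | $M$ | $a_m(e)$ |
|---|---|---|
| (a) | $N2^J+n2^J$ | $\frac1{u(u+1)}$ if $u:=\lfloor\log_2(M/\rho(e))\rfloor-m\ge1$, and $0$ otherwise |
| (b) | $N2^J+\lceil\alpha2^{pJ}\rceil$ | $\frac1{(m+1)(m+2)}$ |
| (c) | $N2^J+\lceil J^2L_J/\varepsilon\rceil$ | $1/J$ |

In variant (a), loops and arcs with $P(e)=0$ get weight zero. We always have $L_J\le2nD$. In variant (b), summing a geometric series gives
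$$L_i\lesssim M\varepsilon\,2^{-(p-1)(J-i)}.\tag{7}$$
Hence all three variants satisfy
$$\sum_ma_m(e)\le1,\qquad ND\le M\varepsilon,\qquad L_J\lesssim M\varepsilon.\tag{8}$$

Let $\nabla_if(x,y)=f(\pi_ix)-f(\pi_iy)$, so that $\nabla_0f=0$. For a signed measure $\nu$ on $\mathcal S_J^2$, let $\nu^-(j,v)$ and $\nu^+(j,v)$ be the masses of the arcs whose tail, respectively head, descends from $(j,v)$. Telescoping $f$ along the tree gives, for $f\in\mathcal F$,
$$|\nu(\nabla f-\nabla_if)|\le\sum_{j=i+1}^J2r_j\sum_{v\in\mathcal S_j}\big(|\nu^-(j,v)|+|\nu^+(j,v)|\big).\tag{9}$$

**Rounds.** Batch $k\ge1$ is the $k$th group of $M$ consecutive arrivals under the plan, and $E_k$ is the counting measure of its rounded arcs. Round $k$ starts once batch $k$ is complete and round $k-1$ has ended. It has three steps, with ties broken by fixed rules.

*Step 1: set a target.* Reading $E_k-MP$ as zero for $k\le0$, define the moving averages
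$$F_m(k)=2^{-m}\sum_{i=0}^{2^m-1}(E_{k-i}-MP),\qquad0\le m\le J.$$
For $m<J$, put $\kappa_m(e)=2^{-m-1}a_m(e)$. Let $Z_m(k)$ be a point nearest to $F_m(k)$, for $\|\cdot\|_*$, in the box
$$\mathcal K_m=\{\nu:|\nu(e)|\le\kappa_m(e)MP(e)\text{ for all }e\}.$$
The target is
$$\nu_k=\frac{MP}2+\frac12\sum_{m<J}\sum_{i=0}^{2^m-1}Z_m(k-i).\tag{10}$$
By (8), $MP/4\le\nu_k\le3MP/4$.

*Step 2: choose whom to hold.* Give the customers of batch $k$ weights in $[0,1]$ so that their weighted measure is nearest to $\nu_k$. Then round the weights to $\{0,1\}$, changing each tail total and head total in (9) by at most one.

Such a rounding exists by flow integrality, as in Knuth (1995). The weights define a flow that goes down one copy of the tree, across the customers' arcs, and up a second copy. There is an integral flow between its floor and ceiling on every edge. By (9), rounding changes the measure by at most $4L_J$ in $\|\cdot\|_*$.

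Customers with rounded weight one are held. Let $R_k$ be their counting measure, with $R_0=0$. Round $k$ serves the at most $2M$ customers represented by
$$B_k=E_k-R_k+R_{k-1}.$$

*Step 3: route the fleet.* We use the matching and tour-splitting method of Frederickson et al. (1978). To the arcs of $B_k$, add a minimum-cost assignment of heads to tails and both directions of every tree edge. An Euler circuit of the resulting graph orders the customers cyclically. Join their actual rides in this order by direct empty moves.

Cut the tour into $N$ intervals of equal duration. Each vehicle takes the rides that begin in one interval and moves directly to the first of them. The round ends when all its rides are complete.

**Learning the rates.** Give each plan the radius
$$\zeta=\hat\Lambda\min\Big\{\frac{8^{-J}}{2M},\ \frac{\hat s}{8N\hat\theta}\Big\},$$
and say that it *fits* $\lambda'$ if $\|\lambda'-\hat\lambda\|_1\le\zeta$. In that case, with $z=\zeta/\hat\Lambda\le1/2$, the class proportions differ by at most $2z$ in $\ell_1$. The spare times differ by at most $2zN/\hat\Lambda+4zD$. Thus
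$$\|\lambda'/\Lambda'-\hat\lambda/\hat\Lambda\|_1\le8^{-J}/M,\qquad|s(\lambda')-\hat s|\le\hat s/2.\tag{11}$$

Let $\lambda^{(u)}$ be the empirical rate vector on $[0,2^u]$, for $u\ge1$. Initially there is no plan. At time $2^u$, keep the current plan if there is one and
$$\|\lambda^{(u)}-\lambda^{(u-1)}\|_1\le\zeta/u^2.$$
Otherwise *restart*. Finish any work in progress and serve all remaining earlier customers one by one. For later arrivals, adopt the plan built from $\lambda^{(u)}$, provided this vector is nonzero and has positive spare time. If it does not, no plan is in force until the next check.

Since $\sum_{u\ge2}u^{-2}<1$, a plan that is in force just after time $2^u$ fits $\lambda^{(u)}$.

## 3. Performance guarantees

**Definition 1 (Stability).** A policy is *stable* if $\overline H<\infty$.

The variable $H(t)$ is the largest of finitely many head-of-line waiting times. Definition 1 is therefore the continuous-time form of strong stability in Li et al. (2021), with waiting measured until pickup.

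**Theorem 1 (Cost and waiting time under balanced deferral).** *In the model of Sec. 2, let $0<\delta\le D$, suppose $s>0$, and put $\gamma=\min\{\delta,s\}$. Without knowing $\lambda$, the policy satisfies*

$$\text{(i)}\quad\overline C\le C^*+\delta,\qquad\qquad\text{(ii)}\quad\overline H\le K_0\,\theta\Big(\Phi+\frac{ND}\gamma\Big),$$

*where*
$$\Phi=\begin{cases}nD/\gamma&\text{in variant (a)},\\ \alpha(D/\gamma)^p&\text{in variant (b), under (5)},\\ \gamma^{-1}G(\gamma/K_0)\log^3(2D/\gamma)&\text{in variant (c)}.\end{cases}$$
*The constant $K_0$ is absolute in (a) and (c), and depends only on $p$ in (b).*

**Theorem 2 (Limits on all policies).** *The following hold even for policies that know all future arrivals.*

*(i) Every stable policy satisfies $C^*\le\overline C\le C^*+s$. In particular, no policy is stable if $s<0$.*

*(ii) Take $q\ge2$ states with $C(x,y)\ge r$ for all distinct $x,y$ among them. Let the demand consist of their $q(q-1)$ ordered pairs at equal rates, each pair being the only ride of its class. Then $C^*=0$. If $0<\gamma=\min\{\delta,s\}\le r/4$, every policy with $\overline C\le\delta$ satisfies*
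$$\overline H\ge\frac1\Lambda\Big(\frac{qr}{128\gamma}-\frac{N+1}4\Big).$$

By Theorem 2(i), no stable policy beats the benchmark in Theorem 1, and the condition $s>0$ omits only the boundary of the throughput region. In contrast to (1), the bound in Theorem 1(ii) contains neither the number of classes nor any individual arrival rate.

The proof of Theorem 1 uses four lemmas. For a random variable $X$, write $\|X\|_t=(\mathbb E|X|^t)^{1/t}$. The first lemma applies a standard union bound, weighted by code length, to the level sets of Lipschitz functions.

**Lemma 1.** *Let $E$ be the counting measure of $M'$ independent arcs with law $P$. Let $0\le i\le J$ and $0<\kappa\le1$. There is a random variable $\Theta\ge0$ with $\|\Theta\|_2\le11L_i$ such that, for all $f\in\mathcal F$ and $g=(\nabla_if)^+$,*
$$|(E-M'P)(g)|\le\kappa M'P(g)+\Theta/\kappa.$$

**Proof.** We encode the level set $U_t=\{x\in\mathcal S_i:f(x)>t\}$. Label a node $(j,v)$ with $j<i$ *high* if $f(v)>t+2r_j$, *low* if $f(v)<t-2r_j$, and *open* otherwise. Label a node on level $i$ high if it lies in $U_t$, and low otherwise. Descendants of $(j,v)$ are within $2r_j$ of $v$. So the level-$i$ descendants of a high node all lie in $U_t$, and those of a low node all lie outside it.

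Write down the label of the root and then, breadth first, the labels of the children of every listed open node. This word determines $U_t$. A reader can tell where it ends, so these ternary words form a prefix-free set. Let $\ell(U)$ be the length of the shortest word for $U$, over all $f$ and $t$. Kraft's inequality gives $\sum_U3^{-\ell(U)}\le1$, where the sum is over all level sets that occur.

The values of $f$ lie in an interval $I$ of length $D$. A node on level $j$ is open for a set of thresholds of length at most $4r_j$. Hence
$$\int_I\ell(U_t)\,dt\le D+\sum_{j<i}4r_jn_{j+1}\le8L_i.\tag{12}$$

Let $\chi_U(x,y)=\mathbf 1\{\pi_ix\in U,\ \pi_iy\notin U\}$. The variable $X_U=E(\chi_U)$ is binomial with mean $\mu_U=M'P(\chi_U)$. Since $e^z-1-z\le z^2$ for $|z|\le1$, we have $\mathbb Ee^{\pm\kappa(X_U-\mu_U)}\le e^{\kappa^2\mu_U}$. Therefore
$$\Upsilon=\sum_U3^{-\ell(U)}\exp\big(\kappa|X_U-\mu_U|-\kappa^2\mu_U\big)$$
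has mean at most $2$. Markov's inequality gives $\mathbb P(\ln\Upsilon>z)\le2e^{-z}$, so $\|\ln^+\Upsilon\|_2\le2$. For every $U$,
$$|X_U-\mu_U|\le\kappa\mu_U+\big(\ell(U)\ln3+\ln^+\Upsilon\big)/\kappa.$$
Since $g=\int_I\chi_{U_t}\,dt$, integrating and using (12) proves the lemma with $\Theta=9L_i+D\ln^+\Upsilon$. ∎

The next lemma is the main step. It controls the imbalance of the customers actually served,
$$\Delta_k=\|B_k-MP\|_*.$$
We always have $\Delta_k\le3MD$. For $k\ge2^J$, the variable $\Delta_k$ is a fixed function of batches $k-2^J+1,\dots,k$. The proof uses multiscale estimates in the manner of Dudley (1969). It also measures the importance of an arc by its effective resistance, as Spielman and Srivastava (2011) do.

**Lemma 2.** *For any $J\ge1$, if the rounded arcs are independent with law $P$, then $\|\Delta_k\|_2\lesssim M\varepsilon$ for all $k\ge2^J$.*

**Proof.** The definitions give
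$$F_m(k)-F_{m+1}(k)=\tfrac12\big[F_m(k)-F_m(k-2^m)\big],\qquad\nu_k-\nu_{k-1}=\tfrac12\sum_{m<J}\big[Z_m(k)-Z_m(k-2^m)\big].$$
Since $F_0(k)=E_k-MP$, it follows that
$$
\begin{aligned}
B_k-MP={}&F_J(k)+(\nu_k-R_k)-(\nu_{k-1}-R_{k-1})\\
&+\tfrac12\sum_{m<J}\big[(F_m-Z_m)(k)-(F_m-Z_m)(k-2^m)\big].
\end{aligned}\tag{13}
$$
We bound the three kinds of terms in turn.

*The longest average.* Let $\nu=E-M'P$, with $E$ as in Lemma 1. Binomial variances and Cauchy–Schwarz give $\sum_v\|\nu^\pm(j,v)\|_2\le\sqrt{M'n_j}$. Taking $M'=2^mM$ in (9), we obtain
$$\Big\|\max_{f\in\mathcal F}F_m(k)(\nabla f-\nabla_if)\Big\|_2\le4\sqrt{2^{-m}M}\sum_{j>i}r_j\sqrt{n_j}.\tag{14}$$
For $m=J$ and $i=0$, the sum is at most $\sqrt{DL_J}$. So $\|F_J(k)\|_*$ has $L^2$ norm at most $4\sqrt{M\varepsilon L_J}\lesssim M\varepsilon$.

*The selection errors.* By (3) and $0\le\nu_k\le3MP/4$, the error of the fractional choice in Step 2 is at most
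$$\max_{f\in\mathcal F}\Big[\tfrac34MP\big((\nabla f)^+\big)-E_k\big((\nabla f)^+\big)\Big].$$
This bound holds on every sample path, so it does not matter that $\nu_k$ depends on $E_k$. Lemma 1 with $i=J$ and $\kappa=1/4$ bounds it by $4\Theta$. After rounding, $\|\nu_k-R_k\|_*$ has $L^2$ norm at most $48L_J\lesssim M\varepsilon$. The same holds for $k-1$.

*The projection errors.* Put $\eta_m=\|F_m(k)-Z_m(k)\|_*$. The corresponding error at time $k-2^m$ has the same law. It remains to show that
$$\sum_{m<J}\|\eta_m\|_2\lesssim M\varepsilon.\tag{15}$$

In variants (b) and (c), $\kappa_m$ does not depend on the arc, and (3) gives
$$\eta_m=\max_{f\in\mathcal F}\big[F_m(k)(\nabla f)-\kappa_mMP(|\nabla f|)\big].$$
Apply Lemma 1 to $f$ and $-f$, with $M'=2^mM$ and $\kappa=\kappa_m$. This yields
$$F_m(k)(\nabla_if)\le\kappa_mMP(|\nabla_if|)+4\Theta/a_m.$$
Also $|\nabla f-\nabla_if|\le4(r_i-\varepsilon)$. Together with (14), these give, for every $i$,
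$$\|\eta_m\|_2\le2^{1-m}M(r_i-\varepsilon)+\frac{44L_i}{a_m}+4\sqrt{2^{-m}M}\sum_{j>i}r_j\sqrt{n_j}.\tag{16}$$

In variant (c), take $i=J$. The sum over $m$ is then at most $44J^2L_J\le44M\varepsilon$.

In variant (b), take $i=J-\lfloor m/4\rfloor$. Then $r_i\le2^{m/4}\varepsilon$. Since $n_j\le M$, the sum in (16) is at most $r_i\sqrt M$. By (7),
$$\|\eta_m\|_2\lesssim M\varepsilon\big(2^{-3m/4}+(m+2)^22^{-(p-1)m/4}+2^{-m/4}\big).$$
This is summable because $p>1$.

In variant (a), consider only arcs with $P(e)>0$. Let $\phi_e$ be the voltage of a unit current from the tail of $e$ to its head, taken to be zero on the other components. Put $h_e=\nabla\phi_e$. Kirchhoff's law states that
$$P(h_e\nabla f)=\nabla f(e)\qquad\text{for all }f.$$
Consequently $h_e(e')=h_{e'}(e)$ and $P(h_e^2)=\rho(e)$. The maximum principle gives $|h_e(e')|\le\rho(e)$. By the identity of Foster (1949), $\sum_eP(e)\rho(e)$ is the number of vertices minus the number of components, so it is at most $n$.

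Define $\xi_m(e)=F_m(k)(h_e)/M$. Symmetry and Kirchhoff's law give $MP(\xi_m\nabla f)=F_m(k)(\nabla f)$ for all $f$. Thus the measure $M\xi_mP$ is at distance zero from $F_m(k)$. Clipping $\xi_m$ to $[-\kappa_m,\kappa_m]$ produces a point of $\mathcal K_m$, so
$$\eta_m\le DM\sum_eP(e)\big(|\xi_m(e)|-\kappa_m(e)\big)^+.\tag{17}$$

Loops contribute nothing. Fix any other arc and put
$$w=\rho(e)/M,\qquad\sigma^2=2^{-m}w,\qquad u=\lfloor\log_2(1/w)\rfloor-m.$$
Then $2^{-u-1}<2^mw\le2^{-u}$, and so $\sigma\le w2^{(u+1)/2}$. The variable $\xi_m(e)$ is a sum of $2^mM$ independent centered terms. Their total variance is at most $\sigma^2$, and each is bounded by $2\sigma^2$.

If $u\le0$, the positive part in (17) has $L^2$ norm at most $\sigma\le w2^{(u+1)/2}$.

If $u\ge1$, then $\sigma\le1$. For independent centered $X_i$, the inequality of Rosenthal (1970) states that $\mathbb E(\sum X_i)^6\lesssim(\sum\mathbb EX_i^2)^3+\sum\mathbb EX_i^6$. Hence $\|\xi_m(e)\|_6\lesssim\sigma$. Also $\sigma/\kappa_m(e)\le2^{1-u/2}u(u+1)$. Using $(|\xi|-\kappa)^+\le|\xi|^3/\kappa^2$, we get
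$$\big\|(|\xi_m(e)|-\kappa_m(e))^+\big\|_2\lesssim\sigma^3/\kappa_m(e)^2\lesssim w\,u^42^{-u/2}.$$

These bounds sum to $O(w)$ over all integers $u$. By (17),
$$\sum_m\|\eta_m\|_2\lesssim D\sum_eP(e)\rho(e)\le nD\le M\varepsilon.$$
This proves (15) in all three variants. ∎

**Lemma 3.** *There is a constant $K_1\ge1$, absolute except for dependence on $p$ in variant (b), with the following property for every $J\ge1$. If the plan fits the true rates $\lambda$, then $\|\Delta_k\|_2\le K_1M\varepsilon$ for $k\ge2^J$. Moreover, the dispatch cost $\Gamma_k$ and the duration $X_k$ of every round satisfy*
$$\Gamma_k\le MC^*+\Delta_k+K_1M\varepsilon,\qquad NX_k\le\tau(B_k)+MC^*+\Delta_k+K_1M\varepsilon,$$
*where $\tau(\cdot)$ is the total ride time of the customers concerned.*

**Proof.** By (11), $2^JM$ true arcs can be coupled with arcs of law $P$ so that they all agree except with probability $4^{-J}$. Since $\Delta_k\le3MD$, the exceptional event adds at most $9M^2\varepsilon^2$ to $\mathbb E\Delta_k^2$. Lemma 2 gives the first claim.

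By (2) and (11), $W(P)\le\hat C^*+2\varepsilon\le C^*+3\varepsilon$. In Step 3 the tree edges cost at most $4L_J$, and undoing the rounding costs at most $2\varepsilon$ per customer. The empty part of the tour therefore takes time at most
$$W(B_k)+4L_J+4M\varepsilon\le MC^*+\Delta_k+4L_J+7M\varepsilon.$$
Each vehicle needs at most $D$ to reach its first ride. Its last ride overruns its interval by at most $D$. Both inequalities now follow from (8). ∎

**Lemma 4.** *Suppose that a plan fitting $\lambda$ starts at time $0$ with no customers and is kept forever, and that the fleet is available from time $b\ge0$. Then, almost surely,*
$$\limsup_{T\to\infty}\frac{\Gamma(T)}{\Lambda T}\le C^*+\delta,\qquad\limsup_{T\to\infty}\frac1T\int_0^TH(t)\,dt\lesssim M\theta.$$
*The averages $T^{-1}\int_0^TH$, $T\ge1$, are uniformly integrable. Their means are at most $K'(1+b)$, where $K'$ may depend on the instance and on $\delta$, but not on the plan.*

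**Proof.** By (6) and (11),
$$2K_1\varepsilon\le\delta,\qquad3K_1\varepsilon\le s/2,\qquad\varepsilon\ge\gamma/(48K_1).\tag{18}$$
In particular, $J$ and $M$ are bounded over all plans that fit $\lambda$.

Let batch $k$ form during $(t_{k-1},t_k]$, and put $I_k=t_k-t_{k-1}$. These durations are independent of each other and of the contents of the batches. Each has mean $M/\Lambda$ and variance $M/\Lambda^2$. Extend the batches and their durations to an i.i.d. sequence indexed by $\mathbb Z$. Let $\Delta_k^*$ be computed from this extended sequence, so that $\Delta_k^*=\Delta_k$ for $k\ge2^J$.

*Cost.* At most $A(T)/M$ rounds start by time $T$. Lemma 3 and the ergodic theorem bound the limiting cost per trip by $C^*+2K_1\varepsilon\le C^*+\delta$.

*Completion times.* Let round $k$ end at time $t_k+S_k$. Then $S_0=b$ and $S_k=(S_{k-1}-I_k)^++X_k$. Define
$$X_k^*=\frac{\tau(E_k)+MC^*+\Delta_k^*+K_1M\varepsilon}N,\qquad S_k^*=\frac{MD}N+X_k^*+\sup_{j\le k}\sum_{i=j}^{k-1}(X_i^*-I_{i+1}).$$
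We use the bound of Kingman (1962): a random walk started at zero, whose i.i.d. steps have mean $-\mu<0$ and variance $v$, has expected maximum at most $v/(2\mu)$. Write
$$X_i^*-I_{i+1}=\Big[\frac{\tau(E_i)+MC^*+3K_1M\varepsilon}N-I_{i+1}\Big]+\frac{\Delta_i^*-2K_1M\varepsilon}N.$$

The bracketed terms are i.i.d. Their mean is at most $-Ms/(2N)$ by (18), and their variance is at most $M\theta^2$. Since $N\theta\le s+3D$ and $M\ge D/\varepsilon\ge D/s$, they contribute at most
$$N\theta^2/s\le\theta(1+3D/s)\le4M\theta$$
to the expected supremum.

Split the remaining terms by the residue of $i$ modulo $2^J$. Within one residue class they are i.i.d., with mean at most $-K_1M\varepsilon/N$ and variance at most $(K_1M\varepsilon/N)^2$. All classes together contribute at most $2^JK_1M\varepsilon/(2N)=K_1MD/(2N)$. Finally, $\mathbb EX_k^*\lesssim MD/N$. Therefore
$$\mathbb ES_k^*\lesssim M\theta.\tag{19}$$

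No customer is held twice, so $\sum_{i=j}^k\tau(B_i)\le MD+\sum_{i=j}^k\tau(E_i)$. Unrolling the recursion for $S_k$ gives
$$S_k\le S_k^*+\beta,\qquad\beta=b+3\cdot2^JMD/N.$$
The term $\beta$ is needed only for sums that start before round $2^J$. These sums tend to $-\infty$ almost surely as $k\to\infty$. Hence $S_k\le S_k^*$ for all large $k$, almost surely.

*The longest wait.* All customers of batch $k$ are picked up by time $t_{k+1}+S_{k+1}$, and these times are nondecreasing in $k$. If the oldest waiting customer at time $t$ belongs to batch $j$, then
$$H(t)\le t-t_{j-1}\le\sum_{k\ge1}I_k\mathbf 1\{t_{k-1}\le t\le t_{k+1}+S_{k+1}\}.$$
Integrating gives
$$\int_0^TH(t)\,dt\le\sum_{1\le k\le A(T)/M+1}I_k(I_k+I_{k+1}+S_{k+1}).\tag{20}$$

The sequence $\Psi_k=I_k(I_k+I_{k+1}+S_{k+1}^*)$ is stationary and ergodic. With all other variables fixed, $S_{k+1}^*$ is nonincreasing in $I_k$. So $\mathbb E[I_kS_{k+1}^*]\le\mathbb EI_k\,\mathbb ES_{k+1}^*$, and (19) gives $\mathbb E\Psi_k\lesssim M^2\theta/\Lambda$. Applying the ergodic theorem to (20) proves the almost sure bound.

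Finally, $H(t)\le t$, so
$$\frac1T\int_0^TH\le\frac1T\sum_{1\le k\le2\Lambda T/M+1}(\Psi_k+\beta I_k)+T\,\mathbf 1\{A(T)>2\Lambda T\}.$$
For $T\ge1$, the first term is a bounded multiple of an average of identically distributed integrable variables. The second is bounded in $L^2$ by the Poisson tail bound. This gives uniform integrability and the bound on the means. ∎

**Proof of Theorem 1.** We first show that late restarts are very unlikely. Suppose that $\lambda^{(u-1)}$ and $\lambda^{(u)}$ are both within $u^{-3}$ of $\lambda$. For large $u$, a plan is then in force just after time $2^{u-1}$, and it fits $\lambda^{(u-1)}$. It therefore has $\hat s\ge s/4$ and $\hat\Lambda\ge\Lambda/2$, so its radius is at least some $\zeta_0>0$ that does not depend on $u$. Since $2u^{-3}\le\zeta_0/u^2$ for large $u$, the plan is kept. Poisson tail bounds now give
$$\mathbb P(\text{restart at time }2^u)\le K''\exp\big(-2^u/(K''u^6)\big),\tag{21}$$
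where $K''$ depends on the instance and on $\delta$.

By the Borel–Cantelli lemma, there is almost surely a last restart, at a time $2^{u^*}$. It produces a plan, since otherwise another restart would follow. This plan fits every later empirical vector, and hence fits their limit $\lambda$.

Fix $u$. Condition on a history up to time $2^u$ that ends in a restart whose plan fits $\lambda$. Each earlier customer needs at most $2D$ units of vehicle time, so the fleet is free after a delay $b_u\le2DA(2^u)$. The earlier customers add at most $(2^u+b_u)^2$ to $\int H$. Lemma 4 applies to the system that keeps this plan forever, and on $\{u^*=u\}$ the real system coincides with that one.

There are countably many values of $u$, so $\limsup_T\Gamma(T)/(\Lambda T)\le C^*+\delta$ almost surely. Each customer causes one empty move, so $\Gamma(T)\le DA(T)$. The ratios are therefore uniformly integrable for $T\ge1$, and (i) follows.

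By (18), every plan that fits $\lambda$ has $2^J\lesssim D/\gamma$ and $J\lesssim\log(2D/\gamma)$. Also $L_J\le(J+1)G(\varepsilon)$. Hence $M\lesssim\Phi+ND/\gamma$ in each variant, provided $K_0\ge48K_1$. Let $H_0$ be the right-hand side of (ii), with $K_0$ large enough. Lemma 4 and the reverse Fatou lemma, applied conditionally on the history, give
$$\limsup_{T\to\infty}\mathbb E\Big[\mathbf 1\{u^*=u\}\frac1T\int_0^TH\Big]\le\mathbb P(u^*=u)H_0.$$
For all $T\ge1$, the expectation on the left is at most
$$\mathbb E\Big[\mathbf 1\{\text{restart at time }2^u\}\big((2^u+b_u)^2+K'(1+b_u)\big)\Big].$$
This is summable in $u$ by (21) and Cauchy–Schwarz. We may therefore sum the limits over $u$, which gives $\overline H\le H_0$. ∎

**Proof of Theorem 2.** Every customer waiting at time $t$ arrived during $[t-H(t),t]$. Hence
$$Q(t)\le2\Lambda H(t)+\sup_{z\ge0}\big(\#\{\text{arrivals in }[t-z,t]\}-2\Lambda z\big).$$
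The supremum is dominated by the stationary workload of an M/D/1 queue with unit jobs and load $1/2$. That workload has mean $1/2$. Writing $\overline Q=\limsup_TT^{-1}\int_0^T\mathbb EQ(t)\,dt$, we obtain
$$\overline Q\le2\Lambda\overline H+\tfrac12.\tag{22}$$

(i) At time $T$, close each vehicle's sequence of begun rides into a cycle with one extra empty move. Give each waiting customer a feasible ride and a return move. The resulting circulation serves all arrivals, and its empty cost is at most $\Gamma(T)+D(N+Q(T))$.

The least cost of a fractional circulation of this kind is a convex, positively homogeneous function of the arrival counts. Jensen's inequality gives the left-hand inequality below, and counting vehicle time gives the right-hand one:
$$\Lambda TC^*-D(N+\mathbb EQ(T))\le\mathbb E\Gamma(T)\le NT-\Lambda T\bar\tau+D(N+\mathbb EQ(T)).$$

Fix $\eta>0$. Stability and (22) imply that, for all large $T$, the interval $[T,(1+\eta)T]$ contains a time at which $\mathbb EQ$ is bounded by a constant independent of $T$. Apply the inequalities at these times, use the monotonicity of $\Gamma$, and let $\eta\to0$. This gives $C^*\le\overline C\le N/\Lambda-\bar\tau=C^*+s$.

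(ii) Heads and tails have the same distribution, so $C^*=0$. We may assume that the policy is stable, and then $\overline C\le\gamma$ by (i).

For each of the $q$ states $x$, define
$$
\begin{aligned}
\Xi_x(t)={}&\#\{\text{waiting customers with tail }x\}-\#\{\text{waiting customers with head }x\}\\
&-\#\{\text{vehicles whose latest begun ride has head }x\}.
\end{aligned}
$$
Then $\sum_x|\Xi_x(t)|\le2Q(t)+N$.

Call a pickup *displaced* unless its tail is the head of the same vehicle's previous ride. A pickup that is not displaced leaves $\Xi$ unchanged. A displaced pickup changes $\Xi$ by at most $2$ in $\ell_1$. At most $N+\Gamma(T)/r$ pickups are displaced by time $T$.

Over a window of length $w$, arrivals change $\Xi_x$ by a difference $Y_x$ of two independent Poisson variables with equal means. This difference has variance $v=2\Lambda w/q$ and fourth moment $3v^2+v$. For $v\ge1$, Hölder's inequality gives
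$$\mathbb E|Y_x|\ge\frac{v^{3/2}}{\sqrt{3v^2+v}}\ge\frac{\sqrt v}2.$$
On every sample path, the window $(t,t+w]$ satisfies
$$\sum_x|Y_x|\le2Q(t)+2Q(t+w)+2N+2\,\#\{\text{displaced pickups in }(t,t+w]\}.$$
Taking expectations and averaging over $t$ gives
$$\frac{q\sqrt v}2\le4\overline Q+2N+\frac{2w\Lambda\gamma}r=4\overline Q+2N+\frac{qv\gamma}r.$$
Choose $w$ so that $\sqrt v=r/(4\gamma)\ge1$. Then $\overline Q\ge qr/(64\gamma)-N/2$, and (22) completes the proof. ∎

## 4. Illustrative examples

We compare the two theorems on the demands of Theorem 2(ii), with all ride times equal to $D$. Then $s=N/\Lambda-D$. When $s>0$ we have $1/\Lambda\le\theta\le2/\Lambda$, so the upper and lower bounds are in the same units.

**Arbitrary networks.** Take $n\ge2$ states at mutual distance $D$, with $N\le n$ and $\gamma\le D/128$. By Theorem 2, every policy with $\overline C\le C^*+\delta$ has
$$\overline H\ge\frac{nD}{256\,\gamma\Lambda}.$$
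Variant (a) attains this order. Its bound is therefore worst-case optimal in the network size, the cost tolerance and the spare time simultaneously.

**Fine grids.** Take a cubic grid of integer dimension $p\ge2$, with rectilinear travel times, diameter $D$ and spacing at most $\gamma$. Condition (5) holds with $\alpha$ depending only on $p$. The grid contains $q\gtrsim(D/\gamma)^p$ states at mutual distance at least $4\gamma$.

Suppose that $N\le(D/\gamma)^{p-1}$ and that $D/\gamma$ exceeds a constant depending on $p$. Then Theorem 2 with $r=4\gamma$ and variant (b) show that the optimal value of $\overline H$ has order
$$\Lambda^{-1}(D/\gamma)^p.$$
In the plane there is thus no logarithmic loss, and refining the zones does not weaken the guarantee. The upper bound in Theorem 1 allows any joint distribution of origins and destinations.

For electric vehicles in a square region, suppose that moving between two zones and restoring the original charge takes at most $D$ times their distance divided by the side of the square. Then (5) holds with $p=2$ and $\alpha$ proportional to the number of charge levels. Sparse chargers may force a larger $\alpha$.

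**A given symmetric network.** Let $C$ be symmetric, $\gamma\le D/256$ and $ND<G(4\gamma)$. Choose $r\in[4\gamma,D]$ with $r\mathcal P(r)>\max\{D,G(4\gamma)/2\}$, which forces $\mathcal P(r)\ge2$. Place the demand of Theorem 2(ii) on a largest packing at scale $r$. For this demand, the least value of $\overline H$ subject to $\overline C\le C^*+\delta$ lies between
$$\frac{G(4\gamma)}{512\,\gamma\Lambda}\qquad\text{and}\qquad O\Big(\frac{G(\gamma/K_0)}{\gamma\Lambda}\log^3\frac{2D}\gamma\Big).$$
Variant (c) gives the same upper bound for every other demand with total rate $\Lambda$ and spare time at least $s$. The packing numbers therefore determine the worst-case tradeoff on each such network, up to the logarithmic factor and a constant rescaling of $\gamma$.

## 5. Conclusion and outlook

With Poisson demand, deterministic travel times and uncapacitated chargers, near-optimal dispatch cost is compatible with a waiting bound that involves neither the number of customer classes nor their individual rates. For small enough fleets and tolerances, the worst-case order is $nD/\gamma$ on arbitrary networks and $(D/\gamma)^p$ on fine grids of dimension $p\ge2$, in units of $\theta$.

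Several questions remain open. The term $ND/\gamma$ comes from repositioning the whole fleet in every round, and we have not shown that it is necessary for large fleets. The logarithmic gap on general symmetric networks is unresolved. Our guarantees are long-run averages, and the learning rule may take a long time to settle. Finite-horizon guarantees, time-varying demand and limited charger capacity would all require further work.

## References

Ajtai, M., Komlós, J., Tusnády, G., 1984. On optimal matchings. *Combinatorica* 4, 259–264.

Bertsimas, D.J., van Ryzin, G., 1991. A stochastic and dynamic vehicle routing problem in the Euclidean plane. *Operations Research* 39, 601–615.

Dudley, R.M., 1969. The speed of mean Glivenko–Cantelli convergence. *Annals of Mathematical Statistics* 40, 40–50.

Foster, R.M., 1949. The average impedance of an electrical network. In: *Contributions to Applied Mechanics (Reissner Anniversary Volume)*, 333–340.

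Frederickson, G.N., Hecht, M.S., Kim, C.E., 1978. Approximation algorithms for some routing problems. *SIAM Journal on Computing* 7, 178–193.

Huang, L., Neely, M.J., 2011. Delay reduction via Lagrange multipliers in stochastic network optimization. *IEEE Transactions on Automatic Control* 56.

Kang, D., Levin, M.W., 2021. Maximum-stability dispatch policy for shared autonomous vehicles. *Transportation Research Part B* 148.

Kanoria, Y., 2021. Dynamic spatial matching. arXiv:2105.07329.

Kanoria, Y., 2026. Near-clairvoyant dynamic two-sided matching on the line. arXiv:2611.39087.

Kingman, J.F.C., 1962. Some inequalities for the queue GI/G/1. *Biometrika* 49, 315–324.

Knuth, D.E., 1995. Two-way rounding. *SIAM Journal on Discrete Mathematics* 8, 281–290.

Levin, M.W., 2022. A general maximum-stability dispatch policy for shared autonomous vehicle dispatch with an analytical characterization of the maximum throughput. *Transportation Research Part B* 163.

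Li, L., Pantelidis, T., Chow, J.Y.J., Jabari, S.E., 2021. A real-time dispatching strategy for shared automated electric vehicles with performance guarantees. *Transportation Research Part E*. arXiv:2006.15615.

Neely, M.J., 2007. Optimal energy and delay tradeoffs for multiuser wireless downlinks. *IEEE Transactions on Information Theory* 53.

Neely, M.J., 2010. *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool.

Pavone, M., Treleaven, K., Frazzoli, E., 2010. Fundamental performance limits and efficient policies for transportation-on-demand systems. *49th IEEE Conference on Decision and Control*, 5622–5629.

Robbennolt, J., Levin, M.W., 2023. Maximum throughput dispatch for shared autonomous vehicles including vehicle rebalancing. *IEEE Transactions on Intelligent Transportation Systems*.

Rosenthal, H.P., 1970. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel Journal of Mathematics* 8, 273–303.

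Spielman, D.A., Srivastava, N., 2011. Graph sparsification by effective resistances. *SIAM Journal on Computing* 40, 1913–1926.

Treleaven, K., Pavone, M., Frazzoli, E., 2013. Asymptotically optimal algorithms for one-to-one pickup and delivery problems with applications to transportation systems. *IEEE Transactions on Automatic Control* 58. Preprint: arXiv:1202.1327.

Vineeth, B.S., Mukherji, U., 2013. On the optimal tradeoff of average service cost rate, average utility rate, and average delay for the state dependent M/M/1 queue. arXiv:1311.0486.
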